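# A sharp forcing-term threshold for Newton–Krylov methods on energy-conserving quadratic systems, with applications to the steady Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments on steady flow problems indicate that a globalized Newton–Krylov method can fail because its linear systems are solved too accurately. We determine the critical accuracy for quadratic systems whose nonlinear term conserves energy. Suppose that the Jacobian at a solution is coercive and turns no vector through an angle larger than $\gamma<\arccos(1/3)$. Then backtracking Newton–LSQR with safeguarded adaptive forcing terms converges from every initial guess, provided the cap on the forcing terms exceeds
$$\eta_*(\gamma)=\frac{\cos\gamma}{3-2\sqrt2\,\sin\gamma}.$$
The Jacobian may be singular away from the solution. For every cap below $\eta_*(\gamma)$, some system in this class has an open set of initial guesses from which all inexact Newton line searches with nonincreasing residual fail.

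For the steady Navier–Stokes equations with no-slip walls, a cap above $\eta_*(0)=1/3$ confines all failures to a fixed multiple of the a priori energy ball, at every Reynolds number and in every divergence-free Galerkin space. No cap below $1/3$ has this property. Convergence from every initial guess follows in the classical small-data range if the cap is close enough to one. It also holds, in a suitably scaled norm, for plane periodic flows forced near the lowest modes at arbitrarily large Reynolds numbers. Convergence for general flows at high Reynolds number is not claimed.

## 1 Introduction

An *inexact Newton method* [3] for $F(u)=0$ moves from $u_k$ along a step $s_k$ that satisfies
$$\|F(u_k)+F'(u_k)s_k\|\le\eta_k\|F(u_k)\|,\qquad 0\le\eta_k\le\eta_{\max}<1. \tag{1.1}$$
The numbers $\eta_k$ are the *forcing terms*, and we call $\eta_{\max}$ their *cap*. In a *Newton–Krylov method* the step comes from a solver such as GMRES [19] or LSQR [15], and a line search usually decides how much of it to take. The standard global theorem [4] gives convergence when the iterates have a limit point at which $F'$ is nonsingular. That theorem is the same for every cap.

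In flow computations, however, the forcing terms often decide whether a solution is found. Pawlowski, Shadid, Simonis, and Walker [16], continuing the study [20], tested four globalizations on the steady Navier–Stokes equations. For the 2D lid driven cavity with $\eta_k=10^{-4}$, all four failed at each of nine Reynolds numbers between 2,000 and 10,000. With the adaptive forcing terms of [5] and $\eta_{\max}=0.9$, all of these runs succeeded. This raises two questions. Can inexactness be necessary for global convergence, whatever line search is used? If so, how much of it is enough?

We answer both questions for quadratic systems with an energy-conserving nonlinear term. The mechanism is visible in the simplest case,
$$F(u)=u+B(u,u),\qquad \langle B(u,u),u\rangle=0.$$
Here $F'(u)u=u+2B(u,u)$ is obtained from $F(u)$ by doubling one of two orthogonal components. By the Kantorovich inequality (see [7]), this turns a vector by at most $\arcsin(1/3)$. Thus (1.1) has a short solution at every point when $\eta_k\ge1/3$, however singular $F'(u)$ may be. We show that a general-purpose solver finds comparably short steps, that the usual safeguard on adaptive forcing terms requests them when they are needed, and that the constant cannot be lowered.

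The main results are as follows.

- For any smooth system, safeguarded Newton–LSQR can stall only where at least the fraction $\eta_{\max}$ of the residual norm lies outside the range of the Jacobian (Theorem 2.3).
- For the class of energy-conserving systems described in the abstract, $\eta_*(\gamma)$ is the threshold for convergence from every initial guess (Theorems 3.3 and 3.5). Above it, the number of steps has a bound independent of the dimension.
- For almost every system $u+B(u,u)=0$ of even dimension, $1/3$ is the smallest forcing term for which (1.1) is solvable everywhere (Theorem 3.6).
- The same threshold governs Galerkin discretizations of the Navier–Stokes equations, in the senses stated in Theorems 4.1 and 4.3.

Earlier work treats several related questions. Powell [17] and Byrd, Marazzi, and Nocedal [2] showed that exact Newton steps with a line search can converge to singular non-stationary points. Lemma 3.4 below is a result of this kind that holds simultaneously for all steps satisfying (1.1). Tuminaro, Walker, and Shadid [21] traced backtracking failures in a cavity flow to accurate steps that are poor descent directions.

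Lower bounds on forcing terms are familiar in ill-posed problems. Hanke [8] and Rieder [18] use them to prove local convergence under restrictions on the nonlinearity. For the Navier–Stokes equations, Lemoine and Münch [11] prove convergence of a damped exact Newton method under conditions that keep the linearization coercive along the iteration. The Picard iteration converges globally for small data [6]; see [9] for recent work on accelerating it. We know of no earlier threshold of the present kind, and of no convergence theorem for a line-search Newton method on these equations that allows singular Jacobians in the initial level set.

The method is specified in §2, the threshold is established in §3, and flow problems are treated in §4. Limitations are collected in §5 and conclusions in §6. All proofs are in the appendix. Spaces are real Hilbert spaces, adjoints and Krylov solvers refer to the given inner product, and arithmetic is exact.

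## 2 The numerical method

### 2.1 The backtracking method

We use the method of Eisenstat and Walker, written with an explicit step length.

**Algorithm INB: Inexact Newton Backtracking [4]**

> Fix $u_0$, numbers $\eta_{\max},t\in(0,1)$, and $0<\theta_{\min}<\theta_{\max}<1$.
>
> For $k=0,1,\dots$, as long as $F(u_k)\neq0$:
>
> 1. Find $\eta_k$ and $s_k$ satisfying (1.1), and put $\lambda_k=1$.
> 2. While $\|F(u_k+\lambda_ks_k)\|>[1-t\lambda_k(1-\eta_k)]\,\|F(u_k)\|$, multiply $\lambda_k$ by a factor in $[\theta_{\min},\theta_{\max}]$.
> 3. Put $u_{k+1}=u_k+\lambda_ks_k$ and $\bar\eta_k=1-\lambda_k(1-\eta_k)$.

For continuously differentiable $F$, the loop in step 2 is finite. We say that the algorithm *breaks down* if step 1 cannot be completed.

### 2.2 The forcing terms

We need only one property of the forcing terms: a step that promises little progress must be followed by a loose solve.

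**Assumption 2.1** *There is an $\omega\in(0,1-\eta_{\max}]$ such that $\eta_{k+1}=\eta_{\max}$ whenever $\lambda_k(1-\eta_k)<\omega$.*

The constant choice $\eta_k=\eta_{\max}$ has this property. So does any adaptive choice followed by the safeguard of [5] and [16],
$$\eta_{k+1}\leftarrow\min\bigl\{\eta_{\max},\max\{\eta_{k+1},\bar\eta_k^{\,\varphi}\}\bigr\}\quad\text{if }\bar\eta_k^{\,\varphi}>0.1,\qquad \varphi=\tfrac{1+\sqrt5}{2}.$$
Here $\bar\eta_k$ is the forcing term as updated by backtracking; in [4] and [16] it overwrites $\eta_k$. For $\eta_{\max}\ge0.1$, Assumption 2.1 holds with $\omega=1-\eta_{\max}^{1/\varphi}$.

If $\eta_k<\eta_{\max}$, we allow any step satisfying (1.1). If the solver does not find one, for instance within an iteration limit, then $\eta_k$ is raised to $\eta_{\max}$. If $\eta_k=\eta_{\max}$, then $s_k$ is the *first* Krylov iterate satisfying (1.1).

### 2.3 The Krylov solvers

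Write $\mathcal K_j(A,y)=\operatorname{span}\{y,Ay,\dots,A^{j-1}y\}$. The $j$th LSQR iterate for $Js=-r_0$ minimizes $\|r_0+Js\|$ over $\mathcal K_j(J^*J,J^*r_0)$. The next lemma is a quantitative form of the known regularizing effect of early termination [14], [8].

**Lemma 2.2** *Let $J$ be bounded, $r_0\ne0$, and $0\le\eta^\circ<\eta<1$. Suppose that $\|r_0+Js^\circ\|\le\eta^\circ\|r_0\|$ for some $s^\circ$. Then LSQR reaches $\|r_0+Js\|\le\eta\|r_0\|$ after finitely many iterations, and the first iterate that does so satisfies*
$$\|s\|\le\frac{\|s^\circ\|}{\eta(\eta-\eta^\circ)}.$$

For $F(u)\ne0$, define the *defect*
$$\delta(u)=\frac{\operatorname{dist}\bigl(F(u),\operatorname{range}F'(u)\bigr)}{\|F(u)\|}.$$
In $\mathbb R^n$, define $\delta_{\mathcal K}(u)$ in the same way, with the range replaced by $F'(u)\mathcal K_n(F'(u),F(u))$. Both numbers vanish if $F'(u)$ is nonsingular. They agree if $F(u)$ is a cyclic vector for $F'(u)$.

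**Theorem 2.3** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and let Assumption 2.1 hold. Let $\bar u$ be a limit point of an infinite run of Algorithm INB, with $F(\bar u)\ne0$. If the solver is LSQR, then $\delta(\bar u)\ge\eta_{\max}$. If it is unrestarted GMRES with zero initial guess, then $\delta_{\mathcal K}(\bar u)\ge\eta_{\max}$.*

The possible stalling points are therefore restricted by the cap, no matter how small the forcing terms become in between. It remains to find out how large the defect can be.

## 3 The threshold

### 3.1 Convergence above the threshold

**Assumption 3.1** *On a Hilbert space $H$,*
$$F(u)=Lu+B(u,u)-f,$$
*where $L$ is bounded and linear, and $B\neq0$ is bounded, symmetric, and bilinear. There are $\alpha>0$ and $0\le\gamma<\arccos(1/3)$ such that, for all $u$,*
$$\langle B(u,u),u\rangle=0,\qquad \langle Lu,u\rangle\ge\alpha\|u\|^2,\qquad \langle Lu,u\rangle\ge\cos\gamma\,\|Lu\|\,\|u\|.$$

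Taking the inner product of $F(u)$ with $u$ gives the a priori bound
$$\alpha\|u\|\le\|F(u)\|+\|f\|. \tag{3.1}$$
The function $\eta_*(\gamma)$ increases from $1/3$ to $1$ on the stated range of $\gamma$. For $\eta_*(\gamma)<\eta<1$, put
$$\kappa(\eta)=\sin\bigl(\arcsin\eta-\arcsin\eta_*(\gamma)\bigr).$$
When $L=I$, we take $\alpha=1$ and $\gamma=0$ and use instead the better value
$$\kappa(\eta)=\frac{2-p}{2\sqrt{1-p+p^2}},\qquad p=(\eta^{-2}-1)^{1/3}. \tag{3.2}$$
This increases from $0$ to $1$ as $\eta$ increases from $1/3$ to $1$, and $\kappa(0.9)>0.79$.

**Lemma 3.2** *Let Assumption 3.1 hold and let $\eta_*(\gamma)<\eta<1$. If $\kappa(\eta)\,\alpha\|u\|>\|f\|$, then the multiple $s^\circ$ of $u$ that minimizes $\|F(u)+F'(u)s^\circ\|$ satisfies*
$$\|F(u)+F'(u)s^\circ\|\le\eta\|F(u)\|,\qquad \|s^\circ\|\le\|F(u)\|/\alpha.$$

**Theorem 3.3** *Let Assumptions 2.1 and 3.1 hold, and let $\eta_*(\gamma)<\eta^\circ<\eta_{\max}$. Let the solver be LSQR or, if $\dim H<\infty$, unrestarted GMRES with initial guess $s^\circ$. Put*
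$$\mathcal B=\{u:\kappa(\eta^\circ)\,\alpha\|u\|\le\|f\|\},\qquad M=\frac1{\alpha\,\eta_{\max}(\eta_{\max}-\eta^\circ)},$$
$$c_0=\frac{\theta_{\min}(1-t)(1-\eta_{\max})^2}{\|B\|M^2},\qquad
N(\varepsilon)=2+\frac2t\left(\frac{\|F(u_0)\|}{c_0}+\frac1\omega\log^+\frac{\|F(u_0)\|}{\varepsilon}\right).$$
*Then the following hold for every $u_0\in H$ and $\varepsilon>0$.*

(a) *Algorithm INB cannot break down outside $\mathcal B$. At most $N(\varepsilon)$ iterates lie outside $\mathcal B$ and have $\|F(u_k)\|\ge\varepsilon$.*

(b) *Suppose also that $F'(u)$ is invertible with $\|F'(u)^{-1}\|\le\mu$ for all $u\in\mathcal B$, and replace $M$ by $\max\{M,2\mu\}$. Then $F$ has a unique zero, the algorithm does not break down, and the iterates reach or converge to that zero. At most $N(\varepsilon)$ iterates have $\|F(u_k)\|\ge\varepsilon$, and $\lambda_k=1$ for all large $k$.*

If $f=0$, then $\mathcal B=\{0\}$ and the hypothesis of (b) is automatic. Moreover, Newton–LSQR does not depend on the choice of origin. Part (b) therefore applies to every energy-conserving quadratic system with a zero $u_*$ at which $L=F'(u_*)$ satisfies Assumption 3.1. The algorithm needs no knowledge of $u_*$.

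Since full steps are eventually taken, the superlinear rates of [5] are retained in finite dimensions, provided the late solves meet their requested tolerances.

### 3.2 Failure below the threshold

Call a finite or infinite sequence an *$\eta$-descent sequence* if $u_{k+1}=u_k+\lambda_ks_k$ with
$$\lambda_k\in\mathbb R,\qquad \|F(u_k)+F'(u_k)s_k\|\le\eta\|F(u_k)\|,\qquad \|F(u_{k+1})\|\le\|F(u_k)\|.$$
This covers every linear solver, every rule for the forcing terms with cap $\eta$, and every line search that does not increase the residual norm. In particular, it covers Wolfe searches and global minimization along the line.

Call $\bar u$ an *$\eta$-trap* if $F(\bar u)\neq0$ and each neighborhood of $\bar u$ contains all $\eta$-descent sequences that start sufficiently near $\bar u$.

**Lemma 3.4** *Let $F:\mathbb R^n\to\mathbb R^n$ be quadratic with quadratic part $B$. Suppose that $F(\bar u)\ne0$ and that $F'(\bar u)$ has rank $n-1$, with unit right and left null vectors $v$ and $w$. With $\hat F=F(\bar u)/\|F(\bar u)\|$, put*
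$$\delta=\langle w,\hat F\rangle,\qquad a_1=\langle w,B(v,v)\rangle,\qquad a_2=\langle\hat F,B(v,v)\rangle.$$
*If $0\le\eta<\delta$ and $0<2(1+\eta)a_1<(\delta-\eta)a_2$, then $\bar u$ is an $\eta$-trap.*

The upper bound on $a_1$ prevents the iterates from escaping by jumping back and forth across the singular set.

**Theorem 3.5** *Let $0\le\gamma<\arccos(1/3)$ and $0\le\eta<\eta_*(\gamma)$. Then some system on $\mathbb R^3$ satisfies Assumption 3.1 with this $\gamma$, $\alpha=1$, and $f=0$, and has an $\eta$-trap.*

Theorems 3.3 and 3.5 identify $\eta_*(\gamma)$ as the threshold for this class. Since $\eta_*(\gamma)\to1$ as $\gamma\to\arccos(1/3)$, they also show that no cap below one serves the whole class when that angle is allowed.

### 3.3 Typical systems

The systems in Theorem 3.5 are specially constructed. The value $1/3$ of the defect, on the other hand, is forced by topology.

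**Theorem 3.6** *Let $F(u)=u+B(u,u)$ on $\mathbb R^n$, $n\ge2$, with $\langle B(u,u),u\rangle=0$ for all $u$. Suppose that*
$$E=\{e:\|e\|=1,\ B(e,e)=0\}$$
*is finite, as it is for almost every such $B$. If $n$ is even, or if $E$ has more than two points, then $\max_{u\ne0}\delta(u)=1/3$.*

For each such system, Newton–LSQR converges from every initial guess if $\eta_{\max}>1/3$, and it breaks down at some initial guess if $\eta_{\max}<1/3$.

## 4 The flow problems

### 4.1 Flow driven by a body force

Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, be a bounded domain, and consider
$$-\nu\Delta u+u\cdot\nabla u+\nabla P=g,\qquad\nabla\cdot u=0,\qquad u|_{\partial\Omega}=0.$$
Let $\mathcal V$ be the space of smooth, compactly supported, divergence-free fields on $\Omega$. Let $V$ be its completion for $\langle u,v\rangle=\int\nabla u:\nabla v$, and let $g\in V'$. The form
$$b(u,v,w)=\int(u\cdot\nabla v)\cdot w$$
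is antisymmetric in $v,w$. Denote its norm on $V^3$ by $\mathcal N$.

For a closed subspace $X\subset V$, possibly $V$ itself, define $F:X\to X$ by
$$\langle F(u),w\rangle=\langle u,w\rangle+\nu^{-1}b(u,u,w)-\nu^{-1}g(w),\qquad w\in X. \tag{4.1}$$
This is the Galerkin residual with Stokes preconditioning. Apart from the trivial case $B=0$, it satisfies Assumption 3.1 with $L=I$, $\|B\|\le\mathcal N/\nu$, and $\|f\|\le\|g\|_{V'}/\nu$.

In this section, "the method" means Algorithm INB under Assumption 2.1, with a solver as in Theorem 3.3.

**Theorem 4.1** *Let $\nu>0$ and $g\in V'$ be arbitrary, and let $\kappa(\cdot)$ be given by (3.2).*

(a) *Let $g\neq0$, $\eta_{\max}>1/3$, and $0<\kappa<\kappa(\eta_{\max})$. For every $X$ and $u_0\in X$, only finitely many iterates of the method satisfy $\|u_k\|>\|g\|_{V'}/(\kappa\nu)$, and it does not break down at any of them.*

(b) *If $\eta_{\max}>1/3$ and $\chi:=\mathcal N\|g\|_{V'}/\nu^2<\kappa(\eta_{\max})$, then the method converges to the solution for every $X$ and $u_0\in X$.*

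(c) *Let $0\le\eta<1/3$ and $R>0$. Every finite-dimensional $X_0\subset\mathcal V$ is contained in a space $X\subset\mathcal V$ of dimension $\dim X_0+3$ in which (4.1) has an $\eta$-trap of norm greater than $R$.*

*In* (a) *and* (b)*, the bounds on the number of iterates depend on $X$ and $u_0$ only through $\|F(u_0)\|$.*

Parts (a) and (c) hold at every Reynolds number. As $\eta_{\max}\to1$, part (b) exhausts the classical uniqueness range $\chi<1$. The cap $0.9$ used in [16] covers $\chi\le0.79$.

### 4.2 Flow driven by the boundary

Let $u_b\in H^1(\Omega)$ be divergence-free, and define $F:u_b+X\to X$ by (4.1). Let $C_\Omega$ satisfy $\|w\|_{L^4}\le C_\Omega\|w\|$ on $V$.

**Corollary 4.2** *Suppose that $F$ has a zero $u_*$ with $\chi_*:=C_\Omega\|u_*\|_{L^4}/\nu<1/\sqrt2$. Then the method, with LSQR, converges to $u_*$ from every $u_0\in u_b+X$, provided*
$$\eta_{\max}>\frac{1-\chi_*^2}{3-4\sqrt2\,\chi_*+3\chi_*^2}.$$

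### 4.3 Periodic flow at large Reynolds number

On the torus $\mathbb R^2/(2\pi\mathbb Z)^2$, convection conserves both energy and enstrophy, so there is a family of admissible norms. For $1\le K\le\infty$, let $H_K$ consist of the mean-zero, divergence-free $H^2$ fields with wave vectors $|k|\le K$. Let $\Pi$ be the $L^2$ projection onto the closure of $H_K$, let $\Pi_1$ be the projection onto the divergence-free modes with $|k|=1$, and let $A=-\Delta$. Put
$$F(u)=u+(\nu A)^{-1}\Pi(u\cdot\nabla u-g),\qquad \langle u,v\rangle_\epsilon=\bigl(Au,(A-1+\epsilon)v\bigr)_{L^2}. \tag{4.2}$$
Choosing $\epsilon\in(0,1]$ amounts to a diagonal scaling of the Fourier coefficients. The combination of invariants in (4.2) is the one Marchioro [13] used to prove global stability under lowest-mode forcing.

**Theorem 4.3** *Let $\nu>0$ and $G>0$ be arbitrary.*

(a) *For each $\eta_{\max}\in(1/3,1)$ there is an $\epsilon\in(0,1]$ with the following property. If*
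$$\|\Pi_1g\|_{L^2}\le G,\qquad \|g-\Pi_1g\|_{L^2}\le\sqrt\epsilon\,G,$$
*then the method, run in the inner product $\langle\cdot,\cdot\rangle_\epsilon$, converges from every initial guess in every $H_K$. The constants in the step bound are independent of $K$.*

(b) *Let $\eta<1/3$, $\epsilon\in(0,1]$, and $g\in L^2$. For all sufficiently large finite $K$, there is a point of $H_K$ at which no step satisfies (1.1) with $\eta_k\le\eta$ in this inner product.*

## 5 Remarks on the scope of the results

- *General flows.* At high Reynolds number, Theorem 4.1(a) does not exclude stalling inside the energy ball. We do not prove that the cavity computations of [16] must succeed. Their stabilized equations also fall outside Assumption 3.1, and their norm changes from step to step.

- *Sharpness.* Open sets of failing initial guesses are obtained for the systems of Theorem 3.5 and the enriched spaces of Theorem 4.1(c). Theorems 3.6 and 4.3(b) give points of breakdown only. We have not determined whether $1/3$ is attained by the undiscretized equations, or what happens when the cap equals the threshold.

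- *GMRES from a zero initial guess.* This solver is covered only in part. Under the hypotheses of Theorem 3.3(b), $\delta\le\eta^\circ$ everywhere. In finite dimensions, Theorem 2.3 and (3.1) then show that an infinite unrestarted run either converges or accumulates only at singular points where the residual is not a cyclic vector. We have not excluded the second possibility.

## 6 Conclusions

For energy-conserving quadratic systems satisfying the angle condition, the forcing terms are part of the globalization. If their cap exceeds $\eta_*(\gamma)$, ordinary backtracking with LSQR converges from every initial guess. If it is smaller, no choice of linear solver or monotone line search gives this guarantee over the class.

For the Navier–Stokes equations in the norms considered here, the basic threshold is $1/3$. The two settings compared in [16], a constant $10^{-4}$ and an adaptive choice capped at $0.9$, lie on opposite sides of it. The only feature of the adaptive choice used in the convergence proofs is its safeguard, which returns the forcing term to the cap after heavy backtracking.

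## Appendix

### A1 The Krylov solvers

**Proof of Lemma 2.2.** Let $s_i$ be the LSQR iterates, and put $r_i=r_0+Js_i$, $y_i=J^*r_i$, and $\mathcal K_i=\mathcal K_i(J^*J,J^*r_0)$. Optimality gives $r_i\perp J\mathcal K_i$. Hence
$$y_i\perp\mathcal K_i,\qquad y_i\in\mathcal K_{i+1},\qquad \langle r_l,r_i\rangle=\|r_i\|^2\quad(l\le i).$$

Suppose that $\|r_{j-1}\|>\eta\|r_0\|$, and let $r=\sum_{l<j}c_lr_l$ be a convex combination. Since $r\in r_0+J\mathcal K_{j-1}$, we have $\|r\|>\eta\|r_0\|$. By convexity and the decomposition $r_0=(r_0+Js^\circ)-Js^\circ$,
$$\|r\|^2\le\sum_{l<j}c_l\|r_l\|^2=\langle r,r_0\rangle\le\eta^\circ\|r\|\|r_0\|+\|J^*r\|\|s^\circ\|.$$
Therefore
$$\|J^*r\|\,\|s^\circ\|\ge\eta(\eta-\eta^\circ)\|r_0\|^2 .$$
In particular, $y_0,\dots,y_{j-1}$ are nonzero, so they form an orthogonal basis of $\mathcal K_j$. Taking $c_l$ proportional to $\|y_l\|^{-2}$ gives
$$\sum_{l<j}\|y_l\|^{-2}=\|J^*r\|^{-2}\le\frac{\|s^\circ\|^2}{\eta^2(\eta-\eta^\circ)^2\|r_0\|^4}. \tag{A1.1}$$
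Since $\|y_l\|\le\|J\|\|r_0\|$, this bounds $j$, and the tolerance is reached after finitely many iterations.

Let $j$ be the first index at which it is reached, so that (A1.1) holds. For $l<j$,
$$\langle y_l,s_j\rangle=\langle r_l,r_j-r_0\rangle=\|r_j\|^2-\|r_l\|^2 .$$
Thus $\|s_j\|^2\le\|r_0\|^4\sum_{l<j}\|y_l\|^{-2}$, and (A1.1) gives the result. ∎

**Proof of Theorem 2.3.** Suppose that the relevant defect at $\bar u$ is less than $\eta_{\max}$. We first show that steps computed with forcing term $\eta_{\max}$ are uniformly bounded near $\bar u$.

For LSQR, fix $\eta^\circ\in(\delta(\bar u),\eta_{\max})$. A single vector $s^\circ$ satisfies $\|F(u)+F'(u)s^\circ\|\le\eta^\circ\|F(u)\|$ for all $u$ near $\bar u$, so Lemma 2.2 applies.

For GMRES, let $j$ be the first index at which the relative residual at $\bar u$ is strictly less than $\eta_{\max}$. The vectors $F'(\bar u)^iF(\bar u)$, $1\le i\le j$, are linearly independent. Otherwise the last would lie in the span of the others, contrary to the choice of $j$. Near $\bar u$ these vectors remain uniformly independent, and the strict inequality persists. GMRES therefore stops within $j$ iterations. The bound $\|F'(u)s\|\le\|F(u)\|$ then bounds the coefficients of $s$ in the Krylov basis.

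Since $F'$ is locally uniformly continuous and $F(\bar u)\neq0$, there is a $\lambda_*>0$ such that $\lambda_k\ge\lambda_*$ whenever $u_k$ is near $\bar u$ and $\eta_k=\eta_{\max}$. By Assumption 2.1, every $k\ge1$ has either $\lambda_{k-1}(1-\eta_{k-1})\ge\omega$ or $\eta_k=\eta_{\max}$. Hence, whenever $u_k$ is near $\bar u$,
$$\|F(u_{k+1})\|\le\bigl(1-t\min\{\omega,\lambda_*(1-\eta_{\max})\}\bigr)\|F(u_{k-1})\|.$$
This happens infinitely often, so $F(u_k)\to0$. That contradicts $F(\bar u)\ne0$. ∎

### A2 Convergence above the threshold

**Proof of Lemma 3.2.** Put $x=Lu$ and $y=B(u,u)$, so that $F(u)=x+y-f$ and $F'(u)u=x+2y$. Since $y\perp u$, both $x+y$ and $x+2y$ have norm at least $\alpha\|u\|$. The vector $-F'(u)s^\circ$ is the orthogonal projection of $F(u)$ on the line spanned by $x+2y$. Hence
$$\alpha\|s^\circ\|\le\|F'(u)s^\circ\|\le\|F(u)\|.$$
It remains to show that the angle between $F(u)$ and $x+2y$ is at most $\arcsin\eta$.

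Let $\psi$ be the angle between $x+y$ and $x+2y$. If $y=0$, then $\psi=0$. Otherwise let $c$ be the cosine of the angle between $x$ and $y$. Since $y\perp u$, we have $|c|\le\sin\gamma<2\sqrt2/3$. Now
$$\langle x+y,x+2y\rangle=\|x\|^2+3c\|x\|\|y\|+2\|y\|^2\ge(2\sqrt2+3c)\|x\|\|y\|>0,$$
while these two vectors span a parallelogram of area $\sqrt{1-c^2}\,\|x\|\|y\|$. Thus $\psi$ is acute and $\tan\psi\le\sqrt{1-c^2}/(2\sqrt2+3c)$. Equivalently,
$$\sin\psi\le\frac{\sqrt{1-c^2}}{3+2\sqrt2\,c}.$$
The right side decreases for $c>-2\sqrt2/3$, so $\sin\psi\le\eta_*(\gamma)$. Since $\|f\|\le\kappa(\eta)\|x+y\|$, subtracting $f$ turns $x+y$ by at most $\arcsin\kappa(\eta)$. This proves the lemma for the first definition of $\kappa$.

Now let $L=I$ and let $\kappa$ be given by (3.2). For a vector $z$, let $z_\parallel$ be its signed component along $u+2y$ and $z_\perp$ the orthogonal remainder. The function
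$$h(z)=\eta z_\parallel-\sqrt{1-\eta^2}\,\|z_\perp\|$$
is 1-Lipschitz, and we must show that $h(F(u))\ge0$. With $\tau=2\|y\|/\|u\|$ and $\sqrt{1-\eta^2}=\eta p^{3/2}$,
$$\frac{h(u+y)}{\|u\|}=\frac{\eta\,(2+\tau^2-p^{3/2}\tau)}{2\sqrt{1+\tau^2}} .$$
The derivative in $\tau$ has the sign of $\tau^3-p^{3/2}$, so the minimum occurs at $\tau=\sqrt p$. Since $\eta^{-2}=(1+p)(1-p+p^2)$, this minimum equals
$$\tfrac12\eta(2-p)\sqrt{1+p}=\kappa(\eta).$$
Therefore $h(F(u))\ge\kappa(\eta)\|u\|-\|f\|\ge0$. ∎

**Proof of Theorem 3.3.** Let $u_k\notin\mathcal B$ and $\eta_k=\eta_{\max}$. Apply Lemma 3.2 with $\eta^\circ$. Then GMRES stops at its initial guess, and LSQR stops by Lemma 2.2. In both cases
$$\|s_k\|\le M\|F(u_k)\|. \tag{A2.1}$$
Under the hypothesis of (b), both solvers also stop at points of $\mathcal B$, because $F'$ is invertible there. Every step satisfying (1.1) at such a point has $\|s_k\|\le2\mu\|F(u_k)\|$, so (A2.1) holds with the enlarged $M$. This proves the assertions about breakdown.

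If $\eta_k=\eta_{\max}$ and (A2.1) holds, then for $0\le\lambda\le1$,
$$\|F(u_k+\lambda s_k)\|\le[1-\lambda(1-\eta_{\max})]\,\|F(u_k)\|+\|B\|\lambda^2M^2\|F(u_k)\|^2 .$$
A trial length is therefore accepted whenever $\|B\|\lambda M^2\|F(u_k)\|\le(1-t)(1-\eta_{\max})$. It follows that
$$\lambda_k(1-\eta_k)\ge\min\{\omega,\ c_0/\|F(u_k)\|\}. \tag{A2.2}$$

Call step $k$ *productive* if it satisfies (A2.2). The function $\Psi(r)=r/c_0+\omega^{-1}\log r$ is increasing, and a productive step lowers $\Psi(\|F\|)$ by at least $t$. Hence at most
$$\frac1t\left(\frac{\|F(u_0)\|}{c_0}+\frac1\omega\log^+\frac{\|F(u_0)\|}{\varepsilon}\right)$$
productive steps end with residual norm at least $\varepsilon$.

Take any finite set of the iterates counted in (a), or in (b), and discard the first and the last. For each remaining index $k$, Assumption 2.1 shows that step $k-1$ or step $k$ is productive. Both of these steps end with residual norm at least $\varepsilon$. Each step is assigned in this way to at most two indices, which gives the bound $N(\varepsilon)$.

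In case (b) it follows that $F(u_k)\to0$, unless a zero is reached. If $f=0$, then (3.1) shows that $0$ is the only zero and that $u_k\to0$. If $f\ne0$, then (3.1) and $\kappa(\eta^\circ)<1$ place all zeros and all late iterates in $\mathcal B$. For $u,v$ in this convex set, the identity
$$F(u)-F(v)=F'\!\left(\tfrac{u+v}2\right)(u-v)$$
gives $\|u-v\|\le\mu\|F(u)-F(v)\|$. Thus $\{u_k\}$ is a Cauchy sequence, and its limit is the unique zero.

Near that zero, every step satisfying (1.1) is $O(\|F(u_k)\|)$. The full step is therefore accepted once $\|F(u_k)\|$ is small. ∎

### A3 Failure below the threshold

**Proof of Lemma 3.4.** For $u$ near $\bar u$, define a vector $w(u)$ and a number $\sigma(u)$ by
$$F'(u)^*w(u)=\sigma(u)v,\qquad\langle w,w(u)\rangle=1.$$
This bordered linear system is nonsingular at $\bar u$. Its solution is therefore smooth, with $w(\bar u)=w$ and $\sigma(\bar u)=0$. Differentiating in the direction $v$ and taking the inner product with $v$ gives $\sigma'(\bar u)v=2a_1$.

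Let $\|u-\bar u\|\le\rho$, and let $z=\lambda s\ne0$ be a step of an $\eta$-descent sequence from $u$. We do not assume that $z$ is small. Below, $o(1)$ tends to zero with $\rho$, uniformly in $u$ and $z$.

Put $r=F(u)+F'(u)s$ and $\zeta=\langle v,z\rangle$. Then $F'(u)z=-\lambda(F(u)-r)$, and hence
$$\sigma(u)\zeta=-\lambda\langle w(u),F(u)-r\rangle,\qquad \langle w(u),F(u)-r\rangle\ge(\delta-\eta-o(1))\|F(u)\|. \tag{A3.1}$$
Since $\sigma(u)=o(1)$, we obtain $|\lambda|\,\|F(u)\|=o(1)\|z\|$. Consequently $F'(u)z$ and $F'(\bar u)z$ have norm $o(1)\|z\|$. The kernel of $F'(\bar u)$ is spanned by $v$, so
$$\|z-\zeta v\|=o(1)\|z\|.$$

The residual norm does not increase, and $F$ is exactly quadratic. Therefore
$$0\ge\frac{\langle F(u),F(u+z)-F(u)\rangle}{\|F(u)\|}=-\lambda\,\frac{\langle F(u),F(u)-r\rangle}{\|F(u)\|}+(a_2+o(1))\zeta^2 .$$
The last fraction is positive and at most $(1+\eta)\|F(u)\|$. Hence $\lambda>0$, and (A3.1) gives
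$$\sigma(u)\zeta<0,\qquad |\zeta|\le\left(\frac{1+\eta}{(\delta-\eta)a_2}+o(1)\right)|\sigma(u)| .$$

In particular $\|z\|=o(1)$, so $\sigma(u+z)=\sigma(u)+(2a_1+o(1))\zeta$. By the hypothesis on $a_1$, this increment is opposite in sign to $\sigma(u)$ and smaller in magnitude. For small $\rho$ we conclude that
$$|\sigma(u+z)|\le|\sigma(u)|-a_1\|z\| .$$
By induction, a sequence with $\|u_0-\bar u\|+|\sigma(u_0)|/a_1<\rho$ has total length at most $|\sigma(u_0)|/a_1$. It never leaves the ball of radius $\rho$ about $\bar u$. ∎

**Proof of Theorem 3.5.** Put
$$m=\tan\gamma,\qquad \xi=\frac{1}{\sqrt2\cos\gamma},\qquad p=\xi-m,\qquad q=2\xi-m,\qquad h=1+pq .$$
Since $1+m^2=2\xi^2$, we have $h/\xi=(2\sqrt2-3\sin\gamma)/\cos\gamma>0$. With a parameter $\ell$, define
$$L=\begin{pmatrix}1&m&0\\-m&1&0\\0&0&1\end{pmatrix},\qquad
B(x,x)=\begin{pmatrix}-\xi x_1x_2+hx_2^2+x_2x_3\\ \xi x_1^2-hx_1x_2+\ell x_3^2\\ -x_1x_2-\ell x_2x_3\end{pmatrix}. \tag{A3.2}$$
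Then $\langle B(x,x),x\rangle=0$, $\langle Lx,x\rangle=\|x\|^2$, and $\|Lx\|\le\|x\|/\cos\gamma$. Thus Assumption 3.1 holds.

At $\bar u=(1,0,0)$,
$$F(\bar u)=\begin{pmatrix}1\\p\\0\end{pmatrix},\qquad F'(\bar u)=\begin{pmatrix}1&-p&0\\q&-pq&0\\0&-1&1\end{pmatrix}.$$
This matrix has rank two, with right null vector $\tilde v=(p,1,1)$ and left null vector $\tilde w=(q,-1,0)$. Hence
$$\delta=\frac{q-p}{\sqrt{(1+p^2)(1+q^2)}}=\frac{\xi}{\sqrt{h^2+\xi^2}}=\eta_*(\gamma).$$

The first component of $B(\tilde v,\tilde v)$ is $2+p^2$. Given $\varepsilon>0$, choose $\ell$ so that the second component is $q(2+p^2)-\varepsilon$. Then
$$\langle\tilde w,B(\tilde v,\tilde v)\rangle=\varepsilon,\qquad \langle F(\bar u),B(\tilde v,\tilde v)\rangle=h(2+p^2)-p\varepsilon .$$
As $\varepsilon\to0$, the number $a_1$ tends to zero through positive values, while $a_2$ has a positive limit. Lemma 3.4 therefore applies for small $\varepsilon$. ∎

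**Proof of Theorem 3.6.** Lemma 3.2 gives $\delta\le1/3$. Write $D(u)=2B(u,\cdot)$. Differentiating $\langle B(u,u),u\rangle=0$ yields
$$D(u)^*u=-B(u,u). \tag{A3.3}$$
It suffices to find $u\ne0$ such that
$$F'(u)^*w=0,\qquad w=u-B(u,u). \tag{A3.4}$$
Indeed, (A3.4) implies $0=\langle w,F'(u)u\rangle=\|u\|^2-2\|B(u,u)\|^2$. Then $\|w\|^2=\|F(u)\|^2=\frac32\|u\|^2$ and $\langle w,F(u)\rangle=\frac12\|u\|^2$, so $\delta(u)\ge1/3$.

On the unit sphere, put $\beta(e)=\|B(e,e)\|$ and $\phi=\beta^2/2$. Consider the continuous tangent field
$$Y(e)=\nabla\phi(e)+2\sqrt2\,\beta(e)B(e,e),$$
where $\nabla\phi(e)=D(e)^*B(e,e)-2\beta(e)^2e$ is the gradient on the sphere. For $e\notin E$, let $u=\rho e$ with $\rho=1/(\sqrt2\,\beta(e))$. By (A3.3),
$$F'(u)^*\bigl(u-B(u,u)\bigr)=\rho e-2\rho^2B(e,e)-\rho^3D(e)^*B(e,e)=-\rho^3Y(e).$$
We therefore need a zero of $Y$ outside $E$.

The function $\phi$ is real analytic. Near each point of $E$, the Łojasiewicz inequality [12] gives $\|\nabla\phi\|\ge c\phi^\vartheta$ with $c>0$ and $\vartheta<1$. The second term of $Y$ has norm $4\sqrt2\,\phi$, which is smaller than $\|\nabla\phi\|$ in a punctured neighborhood. Hence each point of $E$ is an isolated zero of $Y$, with the same index as for $\nabla\phi$. An isolated critical point that is a local minimizer has index $+1$ [1].

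If $Y$ had no other zeros, the Poincaré–Hopf theorem would give $|E|=1+(-1)^{n-1}$. For odd $n$ this is excluded by hypothesis. For even $n$ it would mean that $E$ is empty, which is impossible by a parity argument (cf. [10]). In that case $e\mapsto B(e,e)/\beta(e)$ would be an even map of the sphere, and so would have even degree. Being a unit tangent field, it would also be homotopic to the identity.

It remains to show that $E$ is finite for almost every $B$. For a unit vector $e$ and any $q\perp e$, the energy-conserving map
$$x\mapsto\langle e,x\rangle^2q-\langle e,x\rangle\langle q,x\rangle e$$
has the value $q$ at $e$. By parametric transversality, the tangent field $e\mapsto B(e,e)$ has only nondegenerate zeros for almost every $B$. These are finite in number. ∎

### A4 The flow problems

**Proof of Theorem 4.1.** For (a), choose $\eta^\circ<\eta_{\max}$ with $\kappa(\eta^\circ)=\kappa$. An iterate with $\|u_k\|>\|g\|_{V'}/(\kappa\nu)$ lies outside $\mathcal B$. By (3.1), its residual norm is at least $\varepsilon=(\kappa^{-1}-1)\|g\|_{V'}/\nu$. Now apply Theorem 3.3(a).

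For (b), choose $\eta^\circ<\eta_{\max}$ with $\kappa(\eta^\circ)>\chi$. For $u\in\mathcal B$,
$$\langle F'(u)v,v\rangle=\|v\|^2+\nu^{-1}b(v,u,v)\ge\bigl(1-\chi/\kappa(\eta^\circ)\bigr)\|v\|^2 .$$
The Lax–Milgram lemma and Theorem 3.3(b) give the result.

For (c), let $B$ be the map (A3.2) chosen for $\gamma=0$ and the given $\eta$. We first realize a multiple of $B$ as a Galerkin convection term.

Consider a triple $(\phi_1,\phi_2,\phi_3)$ of divergence-free test fields on $\mathbb R^d$, and write $\phi_x=\sum x_i\phi_i$. Associate with the triple its Gram matrix and the quadratic map $T(x)_i=b(\phi_x,\phi_x,\phi_i)$. Both are unchanged by translation, and both are additive over triples with disjoint supports. For $p,p',q\in\mathbb R^3$, define the quadratic map
$$Q(p,p',q)(x)=\langle p,x\rangle\bigl(\langle p',x\rangle q-\langle q,x\rangle p'\bigr).$$

*Step 1: each $Q(p,p,q)$ is realized.* By cutting off a stream function or vector potential, choose a divergence-free test field $\phi$ equal to $(x_2^2,x_1)$ near the origin, with a zero third component if $d=3$. The curl of $\phi\cdot\nabla\phi$ does not vanish identically. Hence $b(\phi,\phi,\psi)=1$ for some divergence-free test field $\psi$. Subtracting a multiple of $\phi$ from $\psi$, we may also arrange that $b(\psi,\phi,\psi)=0$. The triple $\phi_i=p_i\phi+q_i\psi$ then has $T=Q(p,p,q)$.

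*Step 2: $B$ is realized.* By (A3.3),
$$B(x,x)=\tfrac13\bigl(D(x)-D(x)^*\bigr)x.$$
The matrix in parentheses is skew and linear in $x$, so $B$ is a sum of maps $Q(p,p',q)$. Direct expansion gives
$$3Q(p,p',q)=[Q(p,p',q)+Q(p',p,q)]-[Q(p,q,p')+Q(q,p,p')].$$
By polarization, each bracket is a linear combination of the maps in Step 1, and the coefficients can be absorbed in the last argument. Adding triples with disjoint supports gives a triple with $T=B$.

*Step 3: normalization.* For $y\in\mathbb R^3$ and $\|\psi\|=1$, the triple $(y_1\psi,y_2\psi,y_3\psi)$ has $T=0$ and Gram matrix $yy^T$. By adding at most three such triples with disjoint supports, we make the Gram matrix a multiple of $I$. Rescaling makes it $I$. The dilation $\phi\mapsto\rho^{1-d/2}\phi(\cdot/\rho)$ preserves the Gram matrix and multiplies $T$ by $\rho^{2-d/2}$. Thus any ball supports orthonormal triples with $\nu^{-1}T=\tau B$, for arbitrarily small $\tau>0$.

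*Step 4: the trap.* Choose the ball in $\Omega$ and disjoint from the supports of the fields in $X_0$. Let $X$ be spanned by $X_0$ and the triple. In the orthogonal decomposition $X=X_0\oplus\mathbb R^3$, the system decouples, and its second block is $x+\tau B(x,x)$ minus the corresponding component of $f$.

At $\bar u=(0,\tau^{-1}e_1)$, the Jacobian is the direct sum of the identity and the rank-two matrix in the proof of Theorem 3.5. Also,
$$F(\bar u)=\tau^{-1}\bigl(0,\ e_1+B(e_1,e_1)\bigr)-f,\qquad\|f\|\le\|g\|_{V'}/\nu .$$
As $\tau\to0$, the numbers $\delta$, $a_1/\tau$, and $a_2/\tau$ tend to the values of $\delta$, $a_1$, and $a_2$ in that proof. For small $\tau$, the strict inequalities of Lemma 3.4 hold and $\|\bar u\|>R$. ∎

**Proof of Corollary 4.2.** We have $F(u_*+z)=Lz+B(z,z)$ with $Lz=z+y_1+y_2$, where $y_1,y_2\in X$ represent $\nu^{-1}b(u_*,z,\cdot)$ and $\nu^{-1}b(z,u_*,\cdot)$. Let $\|z\|=1$. Integration by parts and Hölder's inequality give $y_1\perp z$ and $\|y_1\|,\|y_2\|\le\chi_*$. Thus $\langle Lz,z\rangle\ge1-\chi_*$.

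Let $\psi$ be the acute angle between $z$ and $Lz$. If $\psi>0$, let $e$ be the unit vector in their plane with $e\perp Lz$ and $\langle e,z\rangle=\sin\psi$. Then
$$0=\langle e,Lz\rangle\ge\sin\psi-\chi_*\cos\psi-\chi_*,$$
so $\tan(\psi/2)\le\chi_*$. Assumption 3.1 therefore holds in the variable $z$, with $f=0$ and $\gamma=2\arctan\chi_*<\arccos(1/3)$. The stated bound on $\eta_{\max}$ is $\eta_*(\gamma)$, and Theorem 3.3(b) applies. ∎

**Proof of Theorem 4.3.** Conservation of energy and enstrophy gives $\langle B(u,u),u\rangle_\epsilon=0$ for all $\epsilon\ge0$ and all $K$. Hence Assumption 3.1 holds with $L=I$ for each $\epsilon\in(0,1]$, apart from the trivial case $B=0$.

(a) Write $|u|=\|Au\|_{L^2}$, $u'=\Pi_1u$, and $u''=u-u'$. There is a constant $C$, depending only on $\nu$, such that $|B(u,v)|\le C|u||v|$. Since $A\ge2$ on the higher modes,
$$\epsilon|u'|^2+\tfrac12|u''|^2\le\|u\|_\epsilon^2\le\epsilon|u'|^2+|u''|^2\qquad(0\le\epsilon\le1). \tag{A4.1}$$
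Fix $\eta^\circ\in(1/3,\eta_{\max})$ and put $R=2G/(\nu\kappa(\eta^\circ))$. We have $\|f\|_\epsilon^2\le2\epsilon G^2/\nu^2$. Hence every $u\in\mathcal B$ satisfies
$$|u'|\le R,\qquad |u''|\le\sqrt\epsilon\,R.$$

Let $y=F'(u')v$. Polarizing the conservation law for $\epsilon=0$ gives
$$2\langle B(u',v),v\rangle_0=-\langle B(v,v),u'\rangle_0=0.$$
Thus $\langle y,v\rangle_0=\langle v,v\rangle_0$. The Cauchy–Schwarz inequality and (A4.1) yield $|v''|\le\sqrt2\,|y|$.

Fields with $|k|=1$ are steady Euler flows, so $B(u',v')=0$. It follows that $v=y-2B(u',v'')$, and therefore
$$|v|\le(1+3CR)|y| .$$
The operator $F'(u')$ is a compact perturbation of the identity, so it is invertible with this bound.

Choose $\epsilon$ so that $2C\sqrt\epsilon\,R(1+3CR)\le\frac12$. Then $F'(u)=F'(u')+2B(u'',\cdot)$ is invertible on $\mathcal B$, and its inverse is bounded by $2(1+3CR)$ in the norm $|\cdot|$. By (A4.1), the inverse is also bounded in $\|\cdot\|_\epsilon$, uniformly in $K$. Theorem 3.3(b) applies.

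(b) Fix a plane triangle whose side lengths are distinct and close to $0.8$. Its sides generate a nearly hexagonal lattice, in which all other nonzero vectors have length greater than $1.3$. Scale the triangle by $K$ and round two of its sides to integer vectors. For large $K$ this gives $k_1+k_2+k_3=0$ with distinct lengths, such that $\pm k_1,\pm k_2,\pm k_3$ are the only nonzero vectors of $\mathbb Zk_1+\mathbb Zk_2$ of length at most $K$.

Let $Z$ be spanned by the three fields $k_j^\perp\sin(k_j\cdot x)$. This is the subspace of $H_K$ fixed by the map $u(x)\mapsto-u(-x)$ and by all translations $a$ with $k_j\cdot a\in2\pi\mathbb Z$. These maps are isometries that commute with $B$. Hence, for $\bar u\in Z$, both $F'(\bar u)$ and its adjoint preserve $Z$.

In orthonormal coordinates on $Z$,
$$B(x,x)=(c_1x_2x_3,\ c_2x_3x_1,\ c_3x_1x_2),\qquad c_1+c_2+c_3=0 .$$
By the vorticity equation, $c_1$ is a nonzero multiple of $(k_2\times k_3)(|k_2|^2-|k_3|^2)$, and similarly for $c_2$ and $c_3$. Thus no $c_j$ vanishes.

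Put $\bar u_j=c_j^2/(c_1c_2c_3)$. Then $B(\bar u,\bar u)_j=1/c_j$, and
$$w=\bar u-B(\bar u,\bar u)=-\frac{c_1c_2+c_2c_3+c_3c_1}{c_1c_2c_3}\,(1,1,1).$$
The first component of $F'(\bar u)^*(1,1,1)$ is
$$1+c_2\bar u_3+c_3\bar u_2=1+\frac{c_2+c_3}{c_1}=0,$$
and the other two vanish in the same way. So (A3.4) holds in $H_K$. As shown there, $w$ is orthogonal to the range of $F'(\bar u)$, and the cosine of its angle with $\bar u+B(\bar u,\bar u)$ is $1/3$.

On $Z$ the norm of $B$ is $O(K^{-3})$. Since $\|B(\bar u,\bar u)\|_\epsilon=\|\bar u\|_\epsilon/\sqrt2$, it follows that $\|\bar u\|_\epsilon\to\infty$ as $K\to\infty$. Meanwhile $\|f\|_\epsilon$ stays bounded. Therefore $\delta(\bar u)\ge1/3-o(1)$, which exceeds $\eta$ for all large $K$. ∎
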